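# How Fast Does Vanishing Regret Identify Costs? Sharp Rates for Linear Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators based on no-regret behavior retain every parameter under which the data have regret at most ε. We determine how fast this set shrinks with ε in pricing games with known linear demand for substitutes and independent costs. Observed prices are distributed as in the complete-information equilibrium, and regret is summed over costs and prices. If cross-price effects satisfy a balance condition, which covers symmetric and acyclic systems, zero regret identifies the cost distributions exactly. If the true log-densities are also Lipschitz, a seller's identified set has Wasserstein radius of exact order $\varepsilon^{1/2^{\ell+1}}$, where $\ell$ is her depth in the network of cross-price effects. In a ladder of $I$ sellers, the last seller's exponent is $2^{-I}$. When sellers may observe more than their own costs, no procedure improves on this rate, even with the entire price history. An analyst who tolerates a bounded cumulative loss then needs a sample that is doubly exponential in $I$.

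**Keywords:** Bayes Correlated Equilibrium; Regret; Partial Identification; Price Competition; Error Bounds.

**JEL Classification:** C57; C72; L13.

## 1 Introduction

Lomys, Magnolfi and Roncoroni (2020; hereafter, LMR) show that a game can be estimated without assuming equilibrium play. If regret vanishes, the true parameter eventually rationalizes the data as a Bayes correlated ε-equilibrium, for every fixed ε > 0. Their Theorem 2 needs this slack and does not quantify its effect on the bounds. Their Section 6.2 relates sample size to the time that learning takes to reach a given ε, which is polynomial in the number of players for suitable algorithms.

A natural improvement would convert a rate for regret into a comparable rate for the parameters, at least when zero regret identifies them. For a monopolist with quadratic profit, this is immediate: regret ε permits an error of $\sqrt\varepsilon$ in her cost. In this paper, we show that strategic interaction can take a further square root for each additional player.

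We study price competition with known linear demand. As in LMR's application, costs are independent across sellers and their distributions are the object of interest. We give the analyst the exact distribution of complete-information equilibrium prices, but she assumes only that regret is at most ε. Under a balance condition on cross-price effects, she recovers costs exactly at ε = 0.

Our main result gives the rate for ε > 0. When the true log-densities are Lipschitz, the remaining uncertainty about a seller's cost distribution is of exact order

$$\varepsilon^{1/2^{\ell+1}},$$

where $\ell$ is her depth in the network of cross-price effects. The exponent is $1/2$ for a monopolist and $1/4$ in a connected symmetric oligopoly. It is $2^{-I}$ at the bottom of a ladder of $I$ sellers, each of whose demand responds to the price of the seller above.

The mechanism is as follows. A discrepancy of size $h$ between a seller's price and her ex post optimal price need not generate regret, since it may reflect imperfect information about rivals. This explanation, however, creates dependence of order $h^2$ between her implied cost and that of the seller above. To restore independence, we perturb the latter cost by order $h^2$. That perturbation can also be attributed to imperfect information, which requires a perturbation of order $h^4$ one step higher. Only the top seller has to make a mistake.

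The effect is large in small markets. In a ladder of eight sellers with standard normal costs, a tolerance of $10^{-46}$ does not distinguish a variance of $1$ from a variance of $35/36$ for the last seller.

**Related Literature.** Nekipelov, Syrgkanis and Tardos (2015) introduce regret-based inference and bound the sampling error in estimating a rationalizable set. Later versions of LMR (Lomys, Magnolfi and Roncoroni (2021) and Lomys and Magnolfi (2024)) base inference on convergence results for learning algorithms. Our question concerns the width of the set once sampling error is removed. Bergemann and Morris (2013), Syrgkanis, Tamer and Ziani (2018), and Magnolfi and Roncoroni (2023) study identification under exact Bayes correlated equilibrium. We use the first paper's representation of normal equilibria by covariances, and the implementation of obedient outcomes by signals in Bergemann and Morris (2016).

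The first square root is the near-rationality effect of Akerlof and Yellen (1985), which Chetty (2012) turns into econometric bounds. Iterated square roots appear in Sturm's (2000) error bounds for linear matrix inequalities, and our upper bound follows the same pattern of repeated Cauchy–Schwarz estimates. Our lower bound pools pairs of points at their mean, an operation that Elton and Hill (1992) call fusion. Its main difficulty is to preserve full independence and exact obedience for non-normal costs. We know of no earlier result in which the exponent of regret-based identification decays with the number of players.

**Road Map.** Section 2 describes the model. Section 3 proves the matching bounds, and Section 4 derives their implications for sample size. Section 5 treats unbalanced networks, a numerical example, and bounded costs. Section 6 concludes. Appendix A contains the remaining proofs.

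## 2 Model

### 2.1 Basic Setup

**Pricing Game.** There are $I$ sellers. Seller $i$ has marginal cost $c_i$, chooses a price $p_i\in\mathbb R$, and earns

$$u_i=(p_i-c_i)(m_i-p_i+2x_i),\qquad x_i:=\sum_jB_{ij}p_j.$$

The analyst knows $m$ and $B$. The matrix $B$ is nonnegative, has zero diagonal, and has spectral radius below one. As is usual in linear-quadratic models, we impose no sign restrictions on prices or quantities.

Put $t_i:=(m_i+c_i)/2$. Since this is a known transformation, we call $t_i$ the *cost*. Up to terms that do not depend on $p_i$, the payoff equals $-d_i^2$, where

$$d_i:=p_i-x_i-t_i$$

is the *pricing error*. The complete-information equilibrium is $p=Mt$, where $M:=(\mathrm{Id}-B)^{-1}=\sum_{n\ge0}B^n$.

**Assumption 1.** *The analyst observes the distribution $q$ of $p=M\tau$. The true costs $\tau_1,\dots,\tau_I$ are independent and have finite variances. The law of $\tau_i$ is $\psi_i^0$.*

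Thus $\tau=(\mathrm{Id}-B)p$ is a function of prices. If the same prices are attributed to other costs $t$, the pricing errors are $d=\tau-t$.

**Influence Network.** Seller $j$ *influences* seller $i\ne j$ if $M_{ij}>0$, that is, if a sequence of cross-price effects leads from $j$ to $i$. Seller $j$ is *upstream* of $i$ if $j$ influences $i$ but $i$ does not influence $j$. This is a strict partial order. A *tier* is a maximal set of sellers who all influence one another; it may be a singleton.

**Definition 1 (Depth).** *If nobody influences $i$, her depth is $\ell(i):=0$. Otherwise,*

$$\ell(i):=1+\max\{\ell(j): j\text{ is upstream of }i\},\qquad \max\emptyset:=0.$$

**Definition 2 (Balance).** *The matrix $B$ is balanced if there are weights $w_i>0$ such that $w_iB_{ij}=w_jB_{ji}$ whenever $i$ and $j$ belong to the same tier.*

Symmetric and acyclic systems are balanced. Our leading example is the *ladder*, in which $B_{i,i-1}=1/2$ for $i\ge2$ and all other entries vanish. Seller $i\geq2$ then faces demand $m_i-p_i+p_{i-1}$, and $\ell(i)=i-1$. The ladder is an extreme case of the asymmetric competition between quality levels described by Blattberg and Wisniewski (1989).

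### 2.2 Regret and the Identified Set

Consider a joint distribution of $(p,t)$ with finite second moments.

**Definition 3 (Total Internal Regret).** *Seller $i$'s regret $R_i$ is her largest expected gain from replacing $p_i$ with a square-integrable function of $(p_i,t_i)$.*

Writing the replacement as $p_i-\phi(p_i,t_i)$ gives

$$R_i=\sup_\phi\mathbb E\big[2\phi d_i-\phi^2\big]=\mathbb E\Big[\mathbb E[d_i\mid p_i,t_i]^2\Big].\tag{1}$$

**Definition 4 (Identified Set).** *The set $\Lambda(\varepsilon)$ consists of the product laws $\psi=\psi_1\otimes\dots\otimes\psi_I$ with finite second moments for which some joint distribution has $p\sim q$, $t\sim\psi$, and $R_i\le\varepsilon$ for all $i$.*

Let $W_1$ be the Wasserstein distance, the largest difference between the expectations of a 1-Lipschitz function. We measure the identified set by

$$r_i(\varepsilon):=\sup_{\psi\in\Lambda(\varepsilon)}W_1(\psi_i,\psi_i^0),\qquad
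v_i(\varepsilon):=\sup_{\psi\in\Lambda(\varepsilon)}\big|\operatorname{Var}\psi_i-\operatorname{Var}\psi_i^0\big|.$$

**Remark 1.** LMR work with finite games and allow a loss of ε separately for each signal and action. That restriction becomes vacuous for continuous distributions, so we add the losses up. Each of their deviations, internal or external, is a particular choice of $\phi$ in (1). Hence $R_i\le\varepsilon$ implies both of their obedience conditions, and our lower bounds apply to both. Our upper bounds concern total regret.

## 3 Rates of Identification

The next theorem shows that depth alone determines the exponent.

**Theorem 1 (Sharp Rates).** *Suppose Assumption 1 holds and $B$ is balanced. Fix a seller $i$ of depth $\ell$.*

*(i) There is a constant $C$, depending only on $B$ and the true variances, such that for all $\varepsilon\in[0,1]$,*

$$r_i(\varepsilon)\le C\varepsilon^{1/2^{\ell+1}}\qquad\text{and, if }\ell\ge1,\qquad v_i(\varepsilon)\le C\varepsilon^{1/2^{\ell}}.$$

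*(ii) Suppose also that each true cost has a positive density on $\mathbb R$ whose logarithm is Lipschitz. There is $c>0$ such that for all sufficiently small $\varepsilon>0$,*

$$r_i(\varepsilon)\ge c\,\varepsilon^{1/2^{\ell+1}}\qquad\text{and, if }\ell\ge1,\qquad v_i(\varepsilon)\ge c\,\varepsilon^{1/2^{\ell}}.$$

Part (ii) covers, for example, Laplace and logistic costs. The game and the observed distribution stay fixed as ε falls. Mean costs are always identified to within $\sqrt\varepsilon$, by (1), so the variance is the first moment to exhibit the slow rate.

### 3.1 The Upper Bound

**Proof of Theorem 1–(i).** Take a joint distribution as in Definition 4. After translating costs and prices, assume $\mathbb E\tau=0$. Let $\|\cdot\|$ be the $L^2$ norm. All implied constants depend only on $B$ and the true variances.

*Moment conditions.* Put $e_i:=\mathbb E[d_i\mid p_i,t_i]$, so that $\|e_i\|\le\sqrt\varepsilon$. Since

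$$d_i-e_i=\mathbb E[x_i\mid p_i,t_i]-x_i,$$

both $\|d_i\|$ and $\|t_i\|$ are $O(1)$. Define $D_{ij}:=\mathbb E[d_i\tau_j]$ and $\Gamma_{ij}:=\mathbb E[d_id_j]$.

The expectations $\mathbb E[d_ip_i]=\mathbb E[e_ip_i]$ and $\mathbb E[d_it_i]=\mathbb E[e_it_i]$ are $O(\sqrt\varepsilon)$. Substituting $p=M\tau$ and $t=\tau-d$ yields

$$\sum_jM_{ij}D_{ij}=O(\sqrt\varepsilon),\qquad D_{ii}=\Gamma_{ii}+O(\sqrt\varepsilon).\tag{2}$$

For $i\ne j$, independence gives $\mathbb E[\tau_i\tau_j]=0$ and $\mathbb E[t_it_j]=\mathbb Ed_i\,\mathbb Ed_j=O(\varepsilon)$. Therefore

$$D_{ij}+D_{ji}=\Gamma_{ij}+O(\varepsilon).\tag{3}$$

*One tier.* Fix a tier $\mathcal C$ and let $\mathcal U$ be the set of sellers upstream of it. Every walk between members of $\mathcal C$ stays in $\mathcal C$, so $M_{\mathcal{CC}}=(\mathrm{Id}-B_{\mathcal{CC}})^{-1}$.

Let $W$ be the diagonal matrix of balancing weights on $\mathcal C$. The matrix $W^{1/2}B_{\mathcal{CC}}W^{-1/2}$ is symmetric and has eigenvalues in $(-1,1)$. Hence $S:=WM_{\mathcal{CC}}$ is symmetric and positive definite. By (2) and (3),

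$$\sum_{i,j\in\mathcal C}S_{ij}D_{ij}
=\frac12\sum_{i\in\mathcal C}S_{ii}\|d_i\|^2+\frac12\mathbb E\big[d_{\mathcal C}^\top Sd_{\mathcal C}\big]+O(\sqrt\varepsilon).\tag{4}$$

By the first equation in (2), the left side of (4) also equals

$$-\sum_{i\in\mathcal C}\sum_{j\in\mathcal U}w_iM_{ij}D_{ij}+O(\sqrt\varepsilon).$$

For these pairs, (3) and Cauchy–Schwarz give

$$|D_{ij}|\le|D_{ji}|+|\Gamma_{ij}|+O(\varepsilon)=O(\|d_j\|+\varepsilon).$$

The quadratic form in (4) is nonnegative. Thus, for every $i\in\mathcal C$,

$$\|d_i\|^2=O\Big(\sqrt\varepsilon+\max_{j\in\mathcal U}\|d_j\|\Big).\tag{5}$$

*Induction.* If $\ell(i)=0$, then $x_i=0$ and $d_i=e_i$, so $\|d_i\|\le\sqrt\varepsilon$. Otherwise, every upstream seller has depth at most $\ell(i)-1$. Induction in (5) gives

$$\|d_i\|=O\big(\varepsilon^{1/2^{\ell(i)+1}}\big).$$

Finally, $W_1(\psi_i,\psi_i^0)\le\|d_i\|$, and (2) implies $\operatorname{Var}t_i=\operatorname{Var}\tau_i-\|d_i\|^2+O(\sqrt\varepsilon)$. ■

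At ε = 0, the proof gives $t=\tau$ almost surely. Zero regret therefore reveals every realized cost.

### 3.2 The Lower Bound

The preceding proof uses only second moments, so one might expect full independence and nonlinear deviations to improve the rate. The next proposition shows that they do not.

Call distinct sellers, relabeled $0,1,\dots,\ell$, a *chain* if

$$M_{k,k-1}>0\quad(1\le k\le\ell),\qquad M_{k,k+1}=0\quad(1\le k<\ell).\tag{6}$$

For a chain, put $\kappa:=\max\{1,\max_kM_{kk}/M_{k,k-1}\}$.

**Proposition 1 (Alternative Costs).** *Suppose Assumption 1 holds, and fix a chain with $\ell\ge1$. Suppose its members' true costs have positive densities $f_0,\dots,f_\ell$ with $L$-Lipschitz logarithms, where $L\ge1$. For $0<\varepsilon\le L^{-2}$, put*

$$h:=\frac{(L^2\varepsilon)^{1/2^{\ell+1}}}{400\kappa^2L}.$$

*There is a cost vector $t$, jointly distributed with $\tau$, such that:*

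*(i) its coordinates are independent, and $|d_j|\le1$ for every seller $j$;*

*(ii) $|d_0|\le\sqrt\varepsilon$, and $R_j=0$ for every other seller $j$;*

*(iii) the laws of $t_\ell$ and $\tau_\ell$ are at $W_1$-distance at least $h/700$, and $\operatorname{Var}\tau_\ell-\operatorname{Var}t_\ell\ge h^2/100$.*

**Proof.** Multiplying all costs and prices by $L$ reduces the claim to $L=1$. Sellers outside the chain keep $t_j=\tau_j$ and thus have no regret. Their costs are independent of the construction below and only add constants to prices once we condition on them. We may therefore work on $\mathbb R^{\ell+1}$, where $\tau$ has density $F:=f_0\otimes\dots\otimes f_\ell$.

Write $(T_af)(s):=f(s-a)$, and let $T_a^k$ denote this shift in coordinate $k$.

*Step sizes.* Set $h_\ell:=h$. For $k=\ell,\dots,1$, define

$$g_k:=\frac{M_{kk}}{M_{k,k-1}}h_k,\qquad n_k:=\Big\lfloor\frac1{200\kappa h_k}\Big\rfloor,\qquad h_{k-1}:=\frac{g_k}{n_k}.$$

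If $400\kappa^2h_k\le1$, then $n_k\ge1/(400\kappa h_k)$, and so $400\kappa^2h_{k-1}\le(400\kappa^2h_k)^2$. By induction,

$$400\kappa^2h_k\le\varepsilon^{1/2^{k+1}}.$$

In particular, $h_0\le\sqrt\varepsilon$, and all $h_k$ and $g_k$ are at most $1/400$. For shifts $|a|\le1/400$, the Lipschitz assumption gives

$$|T_af_k-f_k|\le2|a|f_k\le0.01f_k.\tag{7}$$

*Target densities.* For $1\le k\le\ell$, put $\alpha_k:=2^{k-\ell}/200$ and $\chi_k(s):=\cos(\pi s/h_k)$. Define

$$\rho_k:=\alpha_k(2+\chi_k)f_k,\qquad
\tilde f_k:=f_k+2\rho_k-T_{h_k}\rho_k-T_{-h_k}\rho_k.$$

We will arrange for $t$ to have density $f_0\otimes\tilde f_1\otimes\dots\otimes\tilde f_\ell$.

Since $T_{\pm h_k}\rho_k=\alpha_k(2-\chi_k)T_{\pm h_k}f_k$, (7) implies

$$\begin{gathered}
0.99\,\alpha_kf_k\le T_{\pm h_k}\rho_k\le3.03\,\alpha_kf_k,\\
|T_{h_k}\rho_k-T_{-h_k}\rho_k|\le12\alpha_kh_kf_k,\\
|\tilde f_k-f_k-4\alpha_k\chi_kf_k|\le12\alpha_kh_kf_k.
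\end{gathered}\tag{8}$$

Hence $|\tilde f_k-f_k|\le5\alpha_kf_k$. As $\tilde f_k$ integrates to one, it is a density. Moreover, $\sum_k\alpha_k\le1/100$, so $\prod_k(1+5\alpha_k)\le1.1$.

*Correction terms.* On coordinates $(k-1,k)$, define

$$P_k^+:=T_{g_k}f_{k-1}\otimes T_{-h_k}\rho_k,\qquad
P_k^-:=T_{-g_k}f_{k-1}\otimes T_{h_k}\rho_k.$$

We will raise seller $k$'s cost by $h_k$ on the mass $P_k^+$ and lower it by $h_k$ on the mass $P_k^-$. To describe the dependence this creates, set

$$J_k:=f_{k-1}\otimes(T_{h_k}\rho_k-T_{-h_k}\rho_k)+(f_{k-1}-T_{-g_k}f_{k-1})\otimes(\rho_k-T_{h_k}\rho_k),$$

$$G_k:=\sum_{r=0}^{n_k-1}T^{k-1}_{rh_{k-1}}J_k.$$

Expanding the products, and then using $g_k=n_kh_{k-1}$, we obtain

$$\begin{aligned}
(T^k_{h_k}-1)P_k^++(T^k_{-h_k}-1)P_k^-
&=f_{k-1}\otimes(\tilde f_k-f_k)+(T^{k-1}_{g_k}-1)J_k\\
&=f_{k-1}\otimes(\tilde f_k-f_k)+(T^{k-1}_{h_{k-1}}-1)G_k.
\end{aligned}\tag{9}$$

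The last term can be canceled by moving seller $k-1$'s cost through the smaller step $h_{k-1}$.

By (7) and (8), $|J_k|\le20\kappa\alpha_kh_k\,f_{k-1}\otimes f_k$. Both terms of $J_k$ integrate to zero in coordinate $k$. The choice of $n_k$ therefore gives

$$|G_k|\le\frac{\alpha_k}5\,f_{k-1}\otimes f_k,\qquad \int G_k\,d\tau_k=0.\tag{10}$$

*The joint distribution.* Extend a function $H$ of coordinates $(k-1,k)$ to all coordinates by

$$[H]_k:=f_0\otimes\dots\otimes f_{k-2}\otimes H\otimes\tilde f_{k+1}\otimes\dots\otimes\tilde f_\ell.$$

For $1\le k\le\ell$, define

$$U_k:=[P_k^+]_k-[G_{k+1}]_{k+1},\qquad V_k:=[P_k^-]_k,$$

omitting the term with $G_{k+1}$ when $k=\ell$. For seller $0$, define

$$U_0:=\max\{-[G_1]_1,0\},\qquad V_0:=T^0_{h_0}\max\{[G_1]_1,0\}.$$

These functions are nonnegative. To check $U_k$ for $1\le k<\ell$, compare its two terms with $[f_k\otimes f_{k+1}]_{k+1}$. By (7) and (8), the first is at least $0.9\alpha_k$ times this function. By (10), the second is at most $0.4\alpha_k$ times it in absolute value.

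The same estimates give $U_k\le8\alpha_kF$ and $V_k\le4\alpha_kF$ for $k\geq1$, and $U_0+V_0\le\alpha_1F$. Thus $\sum_{k=0}^\ell(U_k+V_k)\le F$. Conditional on $\tau$, we can therefore choose one of the following mutually exclusive outcomes:

- for each $k$, with probability $U_k(\tau)/F(\tau)$, raise coordinate $k$ by $h_k$;
- for each $k$, with probability $V_k(\tau)/F(\tau)$, lower coordinate $k$ by $h_k$;
- with the remaining probability, change nothing.

Call the resulting vector $t$. Then $|d_k|\le h_k$ for every $k$.

*Independence.* The density of $t$ is $F+\sum_{k=0}^\ell\Delta_k$, where

$$\Delta_k:=(T^k_{h_k}-1)U_k+(T^k_{-h_k}-1)V_k.$$

Put $Z_k:=(T^{k-1}_{h_{k-1}}-1)[G_k]_k$ and $Z_{\ell+1}:=0$. By construction, $\Delta_0=-Z_1$. For $k\ge1$, (9) gives

$$\Delta_k=[f_{k-1}\otimes(\tilde f_k-f_k)]_k+Z_k-Z_{k+1}.$$

The terms $Z_k$ cancel in the sum. The remaining terms telescope to $f_0\otimes\tilde f_1\otimes\dots\otimes\tilde f_\ell-F$. This proves (i).

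*Obedience.* Fix $k\ge1$ and a bounded measurable function $\phi$. Then

$$\mathbb E[d_k\phi(p_k,t_k)]
=h_k\int\phi(p_k,\tau_k-h_k)V_k\,d\tau-h_k\int\phi(p_k,\tau_k+h_k)U_k\,d\tau.\tag{11}$$

If $k<\ell$, then $p_k$ does not depend on $\tau_{k+1}$, by (6). Hence (10) shows that the term $[G_{k+1}]_{k+1}$ contributes nothing to (11).

The density $[P_k^-]_k$ is the translate of $[P_k^+]_k$ by $-2g_k$ in coordinate $k-1$ and $2h_k$ in coordinate $k$. This translation preserves $p_k$, because $M_{kk}h_k=M_{k,k-1}g_k$. It also turns $\tau_k-h_k$ into $\tau_k+h_k$. The two integrals in (11) are therefore equal, and $R_k=0$ by (1). This proves (ii).

*Separation.* A shift by $h/2$ exchanges $\chi_\ell^2$ and $1-\chi_\ell^2$, so (7) implies $\int\chi_\ell^2f_\ell\ge1/3$. The function $h\chi_\ell/\pi$ is 1-Lipschitz. By (8),

$$W_1(\tilde f_\ell,f_\ell)\ge\frac h\pi\int\chi_\ell(\tilde f_\ell-f_\ell)\ge\frac{\alpha_\ell h}\pi\Big(\frac43-12h\Big)\ge\frac h{700}.$$

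Finally, $\mathbb E[d_\ell\mid t_\ell]=0$, and therefore

$$\operatorname{Var}\tau_\ell-\operatorname{Var}t_\ell=\mathbb Ed_\ell^2=2h^2\int\rho_\ell\ge\frac{h^2}{100}.\qquad■$$

**Proof of Theorem 1–(ii).** If $\ell=0$, add $\sqrt\varepsilon$ to seller $i$'s cost and leave the others unchanged. This gives $r_i(\varepsilon)\ge\sqrt\varepsilon$.

If $\ell\ge1$, set $i_\ell:=i$. For $k=\ell,\dots,2$, choose $i_{k-1}$ upstream of $i_k$ and of depth $k-1$. Let $i_0$ be any seller who influences $i_1$. None of $i_2,\dots,i_\ell$ influences $i_1$, so these sellers are distinct, and they satisfy (6). Proposition 1 gives a member of $\Lambda(\varepsilon)$ with both required separations. ■

## 4 From Rates to Sample Sizes

Theorem 1 concerns the distribution of prices in one period. An analyst might hope to do better with the time series. We now show that she cannot if, as in Section 6.1 of LMR, sellers may observe more than she specifies.

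Take the ladder with $I\ge2$ sellers. In the *benchmark process*, costs have density $e^{-|s|}/2$ and are independent across sellers and periods. Sellers play the complete-information equilibrium in every period.

**Theorem 2 (A Limit on All Procedures).** *There is an absolute constant $c>0$ with the following property. For every $I\ge2$ and $\varepsilon\in(0,1]$, there is an alternative process, i.i.d. over time, such that:*

*(i) costs are independent across sellers, and each seller observes her cost and one further signal;*

*(ii) sellers $2,\dots,I$ best reply exactly, and seller $1$ loses at most $\varepsilon$ in every period;*

*(iii) the entire price sequence has the same law as in the benchmark;*

*(iv) seller $I$'s cost distribution is at $W_1$-distance at least $c\,\varepsilon^{1/2^I}$ from its benchmark value.*

*Consequently, if a confidence set based on prices covers seller $I$'s cost distribution with probability at least $3/4$ under both processes, its diameter is at least $c\,\varepsilon^{1/2^I}$ with probability at least $1/2$ under the benchmark.*

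**Proof.** Apply Proposition 1 with $L=1$, $\kappa=2$, and $\ell=I-1$. In each period, draw an independent copy of $(p,t)$. Seller $i$ observes $(t_i,p_i)$ and charges $p_i$. Parts (i)–(iv) follow from the proposition.

The confidence set has the same distribution under both processes. It therefore contains both cost distributions with probability at least $1/2$. ■

Suppose the analyst observes $N$ periods and permits a cumulative loss of just one unit relative to best replies. She must then allow the alternative with $\varepsilon=1/N$. Her confidence set can have diameter below $\delta$ with probability greater than $1/2$ only if

$$N>(c/\delta)^{2^I}.$$

By contrast, if she assumes exact obedience, she recovers the costs as $(\mathrm{Id}-B)p$ and estimates each marginal distribution at rate $N^{-1/2}$. The loss is thus entirely due to the tolerance. It persists however efficiently the data are used.

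**Remark 2 (Finite Games).** The two processes can be made finite, with grids that depend on ε. Start from the alternative for $\varepsilon/4$. Round each price and cost to a finite grid, with $L^2$ error at most $\eta$. Costs remain independent, and the two price laws still agree. Each pricing error changes by at most $3\eta$ in $L^2$.

The rounded signal is a function of the original one. By Jensen's inequality, regret in either process is at most $(\sqrt\varepsilon/2+3\eta)^2$. For small $\eta$, this is at most ε, and the separation in (iv) survives with a smaller absolute constant. By the strong law of large numbers and Remark 1, both finite processes almost surely have asymptotic ε-internal and ε-external regret in LMR's sense.

## 5 Additional Results and Discussion

### 5.1 The Role of Balance

With normal costs, some alternatives can be written in closed form.

**Lemma 1 (Normal Alternatives).** *Let $\tau$ be normal with positive diagonal covariance matrix $\Sigma$. Let $\gamma\in\mathbb R_+^I$, let $A$ be antisymmetric, and put $D:=\operatorname{diag}(\gamma)+A$. Suppose*

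$$D\Sigma^{-1}D^\top\preceq\operatorname{diag}(\gamma).\tag{12}$$

*Then the observed prices can be coupled with independent normal costs of variances $\Sigma_{ii}-\gamma_i$ so that $R_i\le\gamma_i$ for every $i$. Moreover, $R_i=0$ whenever $\sum_jM_{ij}D_{ij}=0$.*

The lemma implies that balance cannot be dropped from Theorem 1–(i).

**Proposition 2 (Unbalanced Networks).** *Suppose Assumption 1 holds with nondegenerate normal costs. If $B$ is not balanced, then $\Lambda(0)$ contains more than one point.*

Thus, balanced networks are exactly those in which zero regret identifies costs for every distribution allowed by Assumption 1.

### 5.2 How Small Must the Tolerance Be?

We did not optimize the constants in Proposition 1. Lemma 1 gives a better sense of the magnitudes. Take the ladder with standard normal costs, and set

$$s_i:=\frac14\Big(\frac23\Big)^{2^{I-i}},\qquad\gamma_i:=s_i^2,\qquad A_{i-1,i}=-A_{i,i-1}:=2\gamma_i,$$

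with all other entries of $A$ zero.

The matrix $\operatorname{diag}(s)^{-1}D$ is tridiagonal. Its main, lower, and upper diagonals are bounded in absolute value by $1/6$, $1/3$, and $1/2$. Its operator norm is therefore at most one, which gives (12). For $i\ge2$, we have $\sum_jM_{ij}D_{ij}=\gamma_i-\frac12\cdot2\gamma_i=0$.

Hence only seller 1 has any regret, and

$$R_1\le\frac1{16}\Big(\frac23\Big)^{2^I},\qquad\operatorname{Var}t_I=\frac{35}{36}.$$

For $I=8$, the regret is below $10^{-46}$.

**Remark 3.** The example survives sufficiently small reverse effects. Set $B_{i-1,i}=\eta>0$ and keep the same joint law of $(\tau,t)$. The market becomes a single balanced tier, and still $R_1\le\gamma_1$.

At $\eta=0$ and for $i\geq2$, the normal pair $(p_i,t_i)$ is nondegenerate, because $t_{i-1}$ is independent of $t_i$ while $\operatorname{Cov}(p_i,t_{i-1})\ge\frac12-\frac16\sqrt{4/3}>0$. Thus $R_i\to0$ as $\eta\to0$. For $\eta$ small enough, depending on $I$, the same tolerance permits the same error.

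### 5.3 Other Cost Distributions

A Lipschitz log-density has unbounded support and at least exponential tails. Neither feature drives the exponent.

**Proposition 3 (Light Tails and Bounded Costs).** *Suppose Assumption 1 holds and $B$ is balanced. Suppose each true cost is a nondegenerate affine transformation of a normal variable, a lognormal variable, or a variable with density proportional to $\exp(-1/(1-s^2))$ on $(-1,1)$. Then, as $\varepsilon\to0$,*

$$r_i(\varepsilon)=\varepsilon^{\,1/2^{\ell(i)+1}+o(1)}.$$

## 6 Concluding Remarks

Regret-based estimation needs a positive tolerance to accommodate learning. We have calculated the effect of that tolerance in a class of pricing games where zero regret reveals every cost. Each layer of one-way influence halves the exponent. Hence no general strengthening of LMR's coverage theorem can deliver an accuracy exponent that is independent of the number of players, even under point identification and strongly concave payoffs.

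Our results concern linear demand and prices distributed as in the complete-information equilibrium. The exponents describe continuous prices and costs; we make no claim about rates on a fixed finite grid. We also leave open the rate for the logit demand used in LMR's application.

## A Proofs

### A.1 Proof of Lemma 1

By (12), there is a centered vector $d$, jointly normal with $\tau$, such that $\operatorname{Cov}(d,\tau)=D$ and $\operatorname{Cov}(d)=\operatorname{diag}(\gamma)$. For $t:=\tau-d$,

$$\operatorname{Cov}(t)=\Sigma-D-D^\top+\operatorname{diag}(\gamma)=\Sigma-\operatorname{diag}(\gamma).$$

Thus the costs are independent. By (1), $R_i\le\mathbb Ed_i^2=\gamma_i$.

Furthermore, $\operatorname{Cov}(d_i,t_i)=0$ and $\operatorname{Cov}(d_i,p_i)=\sum_jM_{ij}D_{ij}$. If the latter vanishes, then $d_i$ is independent of $(p_i,t_i)$, and $R_i=0$. ■

### A.2 Proof of Proposition 2

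Let $\mathcal C$ be a tier that admits no balancing weights. As $A$ ranges over antisymmetric matrices supported on $\mathcal C\times\mathcal C$, the vectors $(\sum_jM_{ij}A_{ij})_{i\in\mathcal C}$ form a linear subspace.

Suppose this subspace contains no strictly negative vector. By separation, it is orthogonal to some nonzero $w\ge0$. This means that $w_iM_{ij}=w_jM_{ji}$ on $\mathcal C$. All entries of $M_{\mathcal{CC}}$ are positive, so $w>0$. Since $\operatorname{diag}(w)M_{\mathcal{CC}}$ is symmetric, so is $\operatorname{diag}(w)M_{\mathcal{CC}}^{-1}$. Then $w$ balances $B_{\mathcal{CC}}$, a contradiction.

We can therefore choose $A$ so that

$$\gamma_i:=-\frac1{M_{ii}}\sum_jM_{ij}A_{ij}>0\qquad(i\in\mathcal C).$$

Set $\gamma_i:=0$ elsewhere, and multiply $(\gamma,A)$ by a small positive number. Both sides of (12) are supported on $\mathcal C\times\mathcal C$. The left side scales quadratically, while the right side scales linearly and is positive definite on that block. Hence (12) holds. Lemma 1 gives zero regret for every seller and strictly smaller variances on $\mathcal C$. ■

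### A.3 Proof of Proposition 3

The upper bound is Theorem 1–(i). At depth zero, translating the cost gives the lower bound. Suppose $\ell:=\ell(i)\ge1$.

Each listed density $f_j$ is unimodal. Keep it on the interval where $f_j\ge\varepsilon^2$. At distance $z$ outside that interval, replace it by $\varepsilon^2e^{-z}$. Normalize the result to a density $\bar f_j$. Then $\log\bar f_j$ is $L$-Lipschitz for some $L=\varepsilon^{-o(1)}$. Indeed, with $\lambda:=\log(1/\varepsilon)$, the three families give constants $O(\sqrt\lambda)$, $e^{O(\sqrt\lambda)}$, and $O(\lambda^2)$.

The removed and added tails have mass and second moment at most $\varepsilon^{2-o(1)}$. Hence, for small ε,

$$\int(1+s^2)|f_j-\bar f_j|\,ds\le\varepsilon.$$

Couple $\tau$ with $\bar\tau\sim\bigotimes_j\bar f_j$ by independent maximal couplings. Then $\mathbb P(\tau\ne\bar\tau)\le I\varepsilon$ and $\|\tau_j-\bar\tau_j\|^2\le2\varepsilon$. Apply Proposition 1 to $\bar\tau$, using the chain from the proof of Theorem 1–(ii), to obtain $t$. Put $\bar p:=M\bar\tau$ and $\bar d:=\bar\tau-t$.

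It remains to bound regret at the original prices $p=M\tau$. Let $\phi(p_j,t_j):=\mathbb E[\bar d_j\mid p_j,t_j]$. Since $|\bar d_j|\le1$, we may take $|\phi|\le1$ everywhere. We have

$$\mathbb E\,\phi(p_j,t_j)^2=\mathbb E\big[2\phi(p_j,t_j)\bar d_j-\phi(p_j,t_j)^2\big].$$

The integrand on the right lies in $[-3,1]$. Replacing $p_j$ by $\bar p_j$ therefore changes its expectation by at most $4I\varepsilon$. After the replacement, the expectation is at most ε, by (1). As $d_j=\bar d_j+\tau_j-\bar\tau_j$,

$$\sqrt{R_j}\le\sqrt{(1+4I)\varepsilon}+\sqrt{2\varepsilon}.$$

Thus the law of $t$ belongs to $\Lambda(C\varepsilon)$ for a constant $C$. Proposition 1 and the triangle inequality give

$$r_i(C\varepsilon)\ge cL^{-1}\varepsilon^{1/2^{\ell+1}}-\sqrt{2\varepsilon}=\varepsilon^{\,1/2^{\ell+1}+o(1)}.\qquad■$$
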